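# Function Approximation Under Heteroskedastic Noise Without Repeated Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HeteroChebtrunc algorithm of Nakatsukasa and Zhang approximates a function under noise of unknown level $\sigma(x)$, with an error governed by the root mean square of $\sigma$ instead of its maximum. It uses two rounds of sampling and needs independent repeated evaluations at the same point. Its authors ask whether that accuracy is possible without repetition. We show that it is, up to a constant factor, but not in any bounded number of rounds. We assume that the noise is independent and subgaussian relative to its own standard deviation, and we assume no regularity of $\sigma$. For polynomials of degree $n$, a fixed number $r$ of rounds and $N\ge C_0n(n^{1/r}+\log n)$ distinct sample points, the minimax uniform error is of order $n^{1/(2r)}\sqrt{n/N}$ times the root mean square noise level. For $N\ge n\log^2n$, the number of rounds needed to reach the optimal order $\sqrt{n\log n/N}$ is $(1+o(1))\log n/\log\log n$. The upper bounds are attained in $O(N)$ operations. Two rounds suffice if repetition is allowed or if the noise is symmetric.

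## 1 Introduction

Polynomial approximation of a function $f:[-1,1]\to\mathbb R$ becomes a statistical problem when each evaluation has the form
$$y=f(x)+\epsilon_x,\qquad \mathbb E\epsilon_x=0,\qquad \operatorname{Var}\epsilon_x=\sigma(x)^2 .$$
With $N$ samples and degree $n$, the NoisyChebtrunc algorithm of Matsuda and Nakatsukasa [2] reduces the noise at any given point to about $\|\sigma\|_\infty\sqrt{n/N}$. Nakatsukasa and Zhang [1] improve this with HeteroChebtrunc. It first samples each Chebyshev point several times to estimate the variance there, and then spends the remaining budget in proportion to these estimates. The factor $\|\sigma\|_\infty$ is thereby replaced by a discrete version of
$$\|\sigma\|_\mu=\Big(\int_{-1}^1\sigma^2\,d\mu\Big)^{1/2},\qquad d\mu=\frac{dx}{\pi\sqrt{1-x^2}}.$$

This requires that a second evaluation at the same $x$ return fresh noise, which fails for instance in a simulation whose seed is determined by its input. The first question in the closing section of [1] is whether the same accuracy can be had without that requirement. We answer it for independent noise, in the following setting.

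**Definition 1.** A noise model is *admissible* if the law of $\epsilon_x$ is a Borel function of $x$, the noises at distinct points are independent, and
$$\mathbb P(|\epsilon_x|>t\sigma(x))\le 2e^{-t^2/2}\qquad(t\ge0).$$
As in [1], the law may depend on $x$, its subgaussian scale is its standard deviation, and $\sigma$ need not be continuous.

An *$r$-round algorithm* is a measurable, possibly randomised rule that samples $r$ batches of points. The size and positions of a batch may depend on all earlier batches. Whatever values it receives, it uses at most $N$ points, **all distinct**, and returns a function $p$.

Let $e_r(n,N)$ be the infimum of those $\eta$ for which some $r$-round algorithm satisfies $\mathbb P(\|f-p\|_\infty>\eta)\le1/4$ for all admissible noise with $\|\sigma\|_\mu\le1$ and all polynomials $f$ of degree at most $n$ with $\|f\|_\infty\le n$. (Any larger finite bound on $\|f\|_\infty$ would serve equally well.)

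**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that, if $n\ge3$, $r\ge1$ and*
$$N\ge C_0\,n\,(n^{1/r}+\log n),\tag{1}$$
*then*
$$c\log n\;\le\;\frac Nn\,e_r(n,N)^2\;\le\;C\,(n^{1/r}+\log n).$$
*If also $r\le\log n$, then*
$$\frac Nn\,e_r(n,N)^2\ge c\,\Delta,\qquad\text{where }\ \Delta=n^{1/r}\max\Big\{\frac1r,\frac r{\log n}\Big\}.$$

Condition (1) is the range in which the upper bound falls below the noise level. The bounds match for each fixed $r$, and they locate the number of rounds at which the loss disappears.

**Corollary 2.**

(a) *Let $n\to\infty$ with $N\ge n\log^2n$. If $r\ge\log n/\log\log n$, then $e_r\asymp\sqrt{n\log n/N}$. If $r\le(1-\gamma)\log n/\log\log n$ for a fixed $\gamma>0$, then $e_r/\sqrt{n\log n/N}\to\infty$.*

(b) *Fix $r\ge1$ and $s>0$. In the definition of $e_r$, replace the polynomials by the functions whose best uniform error at every degree $k\ge0$ is at most $(k+1)^{-s}$. As $N\to\infty$, the minimax error is of order*
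$$N^{-s/(2s+1+1/r)}.$$

Thus every scheme that pre-samples once and then allocates loses a power of $N$, whatever its nodes, variance estimator and reconstruction.

**Table 1.** Minimax uniform error for degree $n$ and $\|\sigma\|_\mu\le1$, under (1).

| Repeated sampling? | Admissible noise | Rounds | Order of error |
|---|---|---|---|
| Yes | any | $2$ or more | $\sqrt{n\log n/N}$ |
| No | symmetric | $2$ or more | $\sqrt{n\log n/N}$ |
| No | any | $2$ | $n^{1/4}\sqrt{n/N}$ |
| No | any | fixed $r$ | $n^{1/(2r)}\sqrt{n/N}$ |
| No | any | at least $\log n/\log\log n$ | $\sqrt{n\log n/N}$ |

### 1.1 Motivation

The obvious substitute for repetition is to sample a tight cluster of points around each node. Every point of the cluster has its own noise level, so the data come from a mixture of noise laws with different scales. Such a mixture can look like a Cauchy distribution up to a cutoff $L$, and its variance is then about $L$. If the components are skewed, the mean of the mixture stays hidden until about $L$ samples have been taken. A smaller pre-sample shows that more samples are needed, but not how many. The algorithm must therefore narrow down about $n$ suspect nodes to one, and with $r$ rounds some round must narrow them by a factor $n^{1/r}$.

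The same picture suggests the remedy. A node whose value is still unresolved after $k$ samples shows an empirical variance proportional to $k$. If we apply the noise redistribution of [1] again and again, the allocation at such a node grows geometrically. This is our algorithm, StagedCheb.

*Notation.* $E_n(f)$ is the best uniform error of degree $n$, and $\omega_f(h)=\max_{|x-x'|\le h}|f(x)-f(x')|$. The Chebyshev polynomials are $T_l$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Powers of two include $1$.

## 2 Earlier Methods for Unknown Noise Levels

1. *Two-stage allocation.* Using a pilot sample to fix a sample size goes back to Stein [3]. Besides [1], the hybrid least-squares method of Adcock, Hientzsch, Narayan and Xu [4] applies it to function approximation, in the $L^2$ norm. Both rely on repetition. Cai and Rafi [5] show that allocation from small pilots can perform poorly for heavy-tailed data.
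2. *Sequential allocation.* Antos, Grover and Szepesvári [6] equalise the errors of several estimated means. Aznag, Cummings and Elmachtoub [7] prove local lower bounds on the regret of this allocation problem. These works allow repeated draws and do not limit the number of rounds.
3. *One variance per observation.* Compton and Valiant [8] and Compton and Schramm [9] study mean estimation and regression when every Gaussian observation has its own unknown variance. There the algorithm does not choose where to sample.
4. *Limited adaptivity.* Geometric schedules and lower bounds on the number of rounds are familiar for bandits [10, 11]. Section 4.2 is in that spirit.

To our knowledge, no lower bound on the number of rounds was known for the present problem. In our lower bound no individual noise variable is heavy-tailed: each takes two values, with probabilities in $[1/3,2/3]$.

## 3 Two Tools from Chebyshev Approximation

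Both tools are classical. The first is the discrete de la Vallée Poussin mean. Let $M=3n$, $\tau\in\mathbb R$, $\theta_j=\tau+2\pi j/M$ and $f_j=f(\cos\theta_j)$ for $1\le j\le M$. Given data $y_j$, put
$$p=a_0+2\sum_{l=1}^{2n-1}\min\{1,2-l/n\}\,a_lT_l,\qquad a_l=\frac1M\sum_jy_j\cos l\theta_j.\tag{2}$$

**Lemma 3.** *For continuous $f$, $\ \|f-p\|_\infty\le4E_n(f)+3\max_j|y_j-f_j|$.*

*Proof.* Let $F_k(\theta)=\sum_{|l|<k}(1-|l|/k)e^{il\theta}\ge0$. Then $p(\cos\theta)$ is the even part of $M^{-1}\sum_jy_j(2F_{2n}-F_n)(\theta-\theta_j)$. The $M$-point trapezoidal rule is exact below degree $3n$. Hence the map $y\mapsto p$ has norm at most $3$ and reproduces polynomials of degree $n$. Now subtract the best approximant of $f$. ∎

The second is the Hermite–Fejér basis [12]. For $q=\lceil n/2\rceil$, let $z_1,\dots,z_q$ be the zeros of $T_q$, and put
$$w_j(x)=(1-xz_j)\Big(\frac{T_q(x)}{q(x-z_j)}\Big)^2 .$$
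These polynomials have degree at most $2q-1\le n$, and on $[-1,1]$
$$w_j\ge0,\qquad\sum_jw_j=1,\qquad w_j(z_k)=\mathbf 1_{\{j=k\}},\qquad\int w_j\,d\mu=\frac1q.\tag{3}$$
The last identity follows from Gauss–Chebyshev quadrature.

## 4 The Limits of Pre-sampling

Throughout this section $m=N/q$.

**Theorem 4.** *Let $n\ge3$, $1\le r\le\log n$, $N\ge n^{1+1/r}$ and $0<\eta\le c\sqrt{n\Delta/N}$. For every $r$-round algorithm there are a polynomial $f$ of degree at most $n$ with $\|f\|_\infty=\eta$, and an admissible noise model with $\|\sigma\|_\mu\le1$, such that*
$$\mathbb P(\|f-p\|_\infty\ge\eta)\ge5/16 .$$
*Each $\epsilon_x$ takes two values, with probabilities in $[1/3,2/3]$.*

Centred two-valued noise of this kind obeys the tail bound in Definition 1. Indeed, $|\epsilon_x|\le\sqrt2\,\sigma(x)$ and $\mathbb P(|\epsilon_x|>\sigma(x))\le1/2$, while $2e^{-1/2}>1$ and $2e^{-1}>1/2$.

### 4.1 Hiding the Mean

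Let $G$ take the values $1,2,4,\dots$ with $\mathbb P(G\ge2^i)=2^{-i}$, and let $S$ be an independent fair sign. For a power of two $L$, the *ladder* $Q_L$ of length $L$ is the law of $S\min(G,L)$. The *tilted ladder* $Q_L^\pm$ is defined in the same way, except that a sign with mean $\pm1/8$ is used when $G\ge L$. The means of these laws are $0$ and $\pm1/8$, and their second moments are at most $3L/2$.

We split mixtures of ladders into two-point laws by the classical matching of first moments (see [13]). The point of the next lemma is that all the pieces are well balanced.

**Lemma 5.** *Let $P$ be a mixture giving weight $w\in[0,1]$ to $Q_L^\pm$ and the remaining weight to untilted ladders of length at most $L$. Then $P$ is a finite mixture of two-point laws, each with the same mean as $P$ and with both probabilities in $[1/3,2/3]$.*

*Proof.* By symmetry take the plus sign, so that the mean is $\alpha=w/8$. Write $L=2^d$ and
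$$A_i=\sum_{k=0}^i(2^k-\alpha)P\{2^k\},\qquad B_i=\sum_{k=0}^i(2^k+\alpha)P\{-2^k\}.$$
Then $A_{-1}=B_{-1}=0$ and $A_d=B_d$. For $0\le i<d$, symmetry of $P$ below its top level gives $0\le B_i-A_i\le\alpha$. Also $P\{2^{i+1}\}\ge w2^{-i-3}$, so $A_{i+1}-A_i\ge2^iw2^{-i-3}=\alpha$. Thus $A_i\le B_i\le A_{i+1}$.

Let $c_{ik}$ be the length of $(A_{i-1},A_i]\cap(B_{k-1},B_k]$. It vanishes unless $i\in\{k,k+1\}$. With $\delta_y$ denoting a point mass,
$$P=\sum_{i,k}c_{ik}\Big(\frac{\delta_{2^i}}{2^i-\alpha}+\frac{\delta_{-2^k}}{2^k+\alpha}\Big).$$
Each nonzero term has barycentre $\alpha$, and the distances of its two atoms from $\alpha$ are within a factor $2$ of each other. ∎

### 4.2 Searching for a Long Ladder

Consider $q$ sources, where source $j$ produces independent draws from $Q_{L_j}$. The lengths $L_j$ are independent copies of a random variable $L$. Answer a query at $x$ by choosing source $j$ with probability $w_j(x)$ and returning its next draw. Call this *run 0* of the algorithm.

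*Run $J$* uses the same random choices, except that source $J$ returns the untruncated values $SG$. In run $J$, let $d_t$ be the number of draws from source $J$ in round $t$. Let $H_t$ be the largest $G$ among its draws in rounds $1,\dots,t$, or $0$ if there are none.

**Lemma 6.** *Under the hypotheses of Theorem 4, there are a power of two $L_*$ and a law of $L$ on the powers of two in $[1,L_*]$, depending only on $n,N,r$, such that*
$$\bar v:=\mathbb EL+L_*/q\le Cm/\Delta,$$
*and such that every $r$-round algorithm has an index $J$ with $\mathbb P(H_r<L_*)\ge3/4$.*

*Proof.* Let $F(y)=\mathbb P(L>y)$. Run $J$ does not depend on $L_J$. If $L_J>H_{t-1}$, then runs $0$ and $J$ agree through round $t-1$, and so make the same queries in round $t$. The expected number of draws from source $J$ in run $0$ is therefore at least $\sum_t\mathbb E[d_tF(H_{t-1})]$. Run $0$ makes at most $N$ draws, so some $J$ satisfies
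$$\sum_{t=1}^r\mathbb E[d_tF(H_{t-1})]\le m.\tag{4}$$
Moreover, conditionally on the earlier rounds and on $d_t$, a union bound gives
$$\mathbb P(\text{source $J$ has a draw with }G\ge y\text{ in round }t)\le d_t/y.\tag{5}$$

Put $B=q^{1/r}$, so that $n^{1/r}/2\le B\le m$. We give one law for each term of the maximum in $\Delta$. We specify real lengths, which are then rounded up to powers of two. Rounding can only increase $F$ and $L_*$, and it at most doubles $\bar v$.

*First law.* Let $\ell_0=1$ and $\ell_t=8mB^{t-1}$ for $1\le t\le r$. Let $L$ take values in $\{\ell_0,\dots,\ell_{r-1}\}$ with $\mathbb P(L\ge\ell_t)=B^{-t}$, and let $L_*=\ell_r$. When $H_{t-1}<\ell_{t-1}$ we have $F(H_{t-1})\ge B^{1-t}$. By (5),
$$\mathbb P(H_{t-1}<\ell_{t-1},\ H_t\ge\ell_t)\le\frac{\mathbb E[d_tF(H_{t-1})]}{8m}.$$
Summing over $t$ and using (4) gives $\mathbb P(H_r\ge L_*)\le1/8$. Here $\bar v\le1+8rm/B\le9rm/B$.

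*Second law.* We need $\bar v\le Cm\log n/(rB)$. If $B\le2e^8$, take $L=L_*=8m$. Then $F=1$ below $L_*$, and (4) and (5) again give $\mathbb P(H_r\ge L_*)\le1/8$.

If $B>2e^8$, let $\xi$ be uniform on $(0,1)$ and take
$$\ell=\frac{16e^8m}{rB},\qquad L=\max\{1,\ell\min(1/\xi,q)\},\qquad L_*=\ell q\ge1 .$$
Then $\bar v\le1+\ell(2+\log q)$, which is of the required size. Write $\tilde H_t=\max(H_t,\ell)$. Let $X_t=d_t/\tilde H_{t-1}$ if $H_{t-1}<L_*$, and $X_t=0$ otherwise. Since $F(y)\ge\ell/\max(y,\ell)$ for $y<L_*$, (4) gives $\mathbb E\sum_tX_t\le m/\ell$.

Let $R_t$ be the largest $G$ from source $J$ in round $t$ divided by $d_t$, with $R_t=0$ if $d_t=0$. By (5), $\mathbb E\log^+R_t\le1$. So with probability at least $3/4$,
$$\sum_tX_t\le8m/\ell\qquad\text{and}\qquad\sum_t\log^+R_t\le8r .$$
As long as $H_{t-1}<L_*$, we have $\tilde H_t/\tilde H_{t-1}\le(1+X_t)\max(1,R_t)$. Suppose $H_r\ge L_*$ on the event above. Multiplying up to the first $t$ with $H_t\ge L_*$ and applying the arithmetic–geometric mean inequality gives
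$$B=q^{1/r}\le e^8\Big(1+\frac{8m}{r\ell}\Big)=e^8+\frac B2,$$
a contradiction. ∎

*Proof of Theorem 4.* Measure all function values in units of $8\eta$. Take $L,L_*,J$ from Lemma 6, and replace source $J$ by $Q_{L_*}^\pm$, with the sign chosen by a fair coin. Given the sign and the lengths, the answer at $x$ has law
$$P_x=w_J(x)Q_{L_*}^\pm+\sum_{j\ne J}w_j(x)Q_{L_j}.$$
Its mean is the polynomial $f(x)=\pm w_J(x)/8$. On the event $H_r<L_*$, the runs for both signs coincide with run $J$ and have the same output. Since $f(z_J)=\pm1/8$, the error is at least $1/8$ with probability at least $3/8$.

The laws $P_x$ need not define admissible noise, so we now fix one component at each point. Partition $[-1,1]$ into short intervals, and attach an independent uniform random variable to each. At $x$, use the variable of the interval containing $x$ to select a component of $P_x$ from Lemma 5, with the correct probabilities. The construction in that lemma is Borel in $x$. Once the sign, the lengths and the uniform variables are fixed, we have an admissible two-valued noise model for $f$. By (3),
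$$\mathbb E\|\sigma\|_\mu^2=\int\mathbb E\operatorname{Var}(P_x)\,d\mu\le\tfrac32\bar v .$$

The experiment with laws $P_x$ amounts to using a new uniform variable for every query. The two experiments can therefore be coupled to agree unless the former queries some interval twice. *The queries are distinct*, so their minimum spacing is positive. Hence this event has probability at most $1/32$ for a sufficiently fine partition.

Also $\mathbb P(\|\sigma\|_\mu^2>48\bar v)\le1/32$. So some fixed instance has $\|\sigma\|_\mu^2\le48\bar v$ and error at least $1/8$ with probability at least $3/8-1/16=5/16$. In the original units the error is at least $\eta$, and $\|\sigma\|_\mu^2\le C\eta^2m/\Delta\le1$. ∎

### 4.3 The Logarithmic Term

The error theorems for independent noise in [1] are stated at a fixed $x$. In the uniform norm a factor $\sqrt{\log n}$ is unavoidable. We include the standard Gaussian posterior argument (compare [14]).

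**Proposition 7.** *For $N\ge n\ge3$ and every $r$, we have $e_r(n,N)\ge c\sqrt{n\log n/N}$. This holds for standard Gaussian noise, even if repetition is allowed.*

*Proof.* Let $f=\sum_j\alpha_jw_j$ with independent standard normal $\alpha_j$. For any adaptive sampling rule, the posterior law of $\alpha$ is Gaussian with precision matrix $A=I+\sum_i\boldsymbol w(x_i)\boldsymbol w(x_i)^T$, where $\boldsymbol w=(w_j)_j$. By (3), $\operatorname{tr}A\le q+N$, so at least $q/2$ indices have $A_{jj}\le4m$.

The posterior variance of $\alpha_j$ given $\alpha_1,\dots,\alpha_{j-1}$ is at least $1/A_{jj}$. Since $f(z_j)=\alpha_j$, it follows that
$$\mathbb P(\|f-p\|_\infty\le\eta)\le\mathbb P\big(|\alpha_1|\le2\eta\sqrt m\big)^{q/2}.$$
For $\eta=c\sqrt{\log n/m}$ with $c$ small, this is at most $1/4$ for all $n\ge3$. On the other hand, $\mathbb P(\|f\|_\infty>n)\le q/n^2\le1/4$. An algorithm guaranteeing error $\eta$ would thus succeed with probability at least $9/16$. ∎

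## 5 Repeated Redistribution and StagedCheb

### 5.1 The Algorithm

Fix $h>0$ and use the $M=3n$ nodes $\theta_j$ of Section 3. A *draw* at node $j$ is an evaluation at $\cos(\theta_j+h\xi)$, with a new uniform $\xi\in[0,1]$ each time. These points are almost surely distinct. A *probe* consists of four draws $Y_1,\dots,Y_4$ at one node, and records
$$D=\tfrac12(Y_1-Y_2)^2,\qquad D'=\tfrac12(Y_3-Y_4)^2 .$$

We estimate $f_j$ by a variant of the confidence-interval method of Devroye, Lerasle, Lugosi and Oliveira [15]. Suppose we have $m$ draws, with $m$ a power of two. For $b=1,2,4,\dots,m$, split them into $b$ equal blocks. Let $I_b$ be the interval from the $\lceil b/128\rceil$-th smallest to the $\lceil b/128\rceil$-th largest block mean. Start at the single point of $I_1$, and move successively to the nearest point of $I_2,I_4,\dots,I_m$. We call the result the *clipped mean*.

> **Algorithm 1 (StagedCheb).**
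>
> **Input:** a sampling oracle, and $n,N,r,h$. **Output:** a polynomial $p$ of degree less than $2n$.
>
> 1. Choose $\tau$ uniformly in $[0,2\pi]$. Replace $r$ by $\min\{r,\lceil\log M/\log\log M\rceil\}$. If $r=1$, let $y_j$ be the average of $\lfloor N/M\rfloor$ draws at node $j$, and go to Step 4.
> 2. Set $k_j^1=N/(16M)$ and $u_j^0=0$. For $t=1,\dots,r-1$:
>    - Bring the number of probes at node $j$ up to the largest power of two not exceeding $k_j^t$.
>    - Set $u_j^t=\max\{u_j^{t-1},\min(\bar D,\bar D')\}$, the averages being over all probes so far at node $j$.
>    - If $t<r-1$, set $k_j^{t+1}=\max\{k_j^t,\beta_tu_j^t\}$, with $\beta_t$ chosen so that $\sum_j(k_j^{t+1}-k_j^t)=N/(16r)$. If all $u_j^t$ vanish, set $k_j^{t+1}=k_j^t$.
> 3. Write $u_j=u_j^{r-1}$ and $U=\sum_ju_j$. Let $m_j$ be the largest power of two not exceeding $\frac N4(u_j/U+1/M)$, where $0/0=0$. Let $y_j$ be the clipped mean of $m_j$ new draws at node $j$.
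> 4. Return the polynomial (2).

Steps 2 and 3 each use at most $N/2$ samples. Each $\beta_t$ solves a monotone piecewise linear equation, and can be found in $O(M)$ operations by splitting at medians. A clipped mean costs $O(m_j)$ by linear-time selection, and Step 4 is an FFT. Under (1) the total cost is $O(N)$. No information about $\sigma$ is used.

**Theorem 8.** *Let $n\ge3$, $r\ge1$, $h>0$, and assume (1). For every continuous $f$ and every admissible noise model, with probability at least $0.9$,*
$$\|f-p\|_\infty\le4E_n(f)+C\omega_f(h)+C\|\sigma\|_\mu\sqrt{\frac{n(n^{1/r}+\log n)}N}.\tag{6}$$

The width $h$ may be taken arbitrarily small without affecting the other terms.

### 5.2 Accuracy of the Mean and Variance Estimates

Condition on $\tau$ and write $\omega=\omega_f(h)$. The draws at node $j$ are then i.i.d., with some variance $v_j=\mathbb ED$. Fix a tolerance $\delta>0$, put $c_0=2^{-14}$, and define
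$$\psi_j(L)=L\,\mathbb E\min\Big\{\frac{2D}{(\delta L)^2},1\Big\}.$$
Let $L_j$ be the smallest power of two with $\psi_j(L_j)\le c_0$. It plays the part of the ladder length. Since $\psi_j(L)\le2v_j/(\delta^2L)$,
$$L_j=1\quad\text{or}\quad L_j\le\frac{4v_j}{c_0\delta^2}.\tag{7}$$

**Lemma 9.** *If $m\ge L_j$, the clipped mean $y$ of $m$ draws at node $j$ satisfies*
$$\mathbb P(|y-f_j|>\delta+\omega)\le Ce^{-cm/L_j}.$$

*Proof.* Admissibility gives $\mathbb E\epsilon_x^4\le16\sigma(x)^4$. Conditionally on the sample points, the sum $X$ of the noises in a block therefore has $\mathbb EX^4\le16(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb EX_+=\frac12\mathbb E|X|\ge\frac18(\mathbb EX^2)^{1/2}$. Cauchy–Schwarz then gives $\mathbb P(X\ge0)\ge1/64$, and the same holds for $-X$. So a block mean $Z$ of any length satisfies
$$\mathbb P(Z\ge f_j-\omega)\ge\tfrac1{64},\qquad\mathbb P(Z\le f_j+\omega)\ge\tfrac1{64}.\tag{8}$$
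Let $T=[f_j-\delta-\omega,f_j+\delta+\omega]$. By (8) and Hoeffding's inequality, $I_b$ meets $T$ except with probability $2e^{-cb}$.

Now let $Z,Z'$ be independent block means of length $L_j$. Then $L_j(Z-Z')$ is a sum of $L_j$ independent symmetric variables whose squares are distributed as $2D$. Truncating these at $\delta L_j$ and using Chebyshev's inequality gives $\mathbb P(|Z-Z'|>\delta)\le\psi_j(L_j)\le c_0$. By (8) for $Z'$, the probability that $Z$ lies above $T$ is at most $64c_0=1/256$, and likewise below $T$. Hence, for $b_0=m/L_j$, we have $I_{b_0}\subset T$ except with probability $2e^{-cb_0}$.

Moving a point of $T$ to the nearest point of an interval that meets $T$ keeps it in $T$. Summing the exceptional probabilities over $b\ge b_0$ finishes the proof. ∎

The next lemma says that a node with large $L_j$ looks noisy. Put $c_1=c_0/16$.

**Lemma 10.** *Let $L_j\ge2$, and let $k\ge2$ be a power of two. There is a random variable $\lambda(k)\in[1,k]$, depending only on probes $k/2+1,\dots,k$ at node $j$, such that $\mathbb Ee^{c_2\lambda(k)}\le e$ for an absolute constant $c_2\in(0,1]$. Whenever $\lambda(k)<k$, the averages over the first $k$ probes satisfy*
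$$\min(\bar D,\bar D')\ge c_1\delta^2\min\{L_j,k/\lambda(k)\}.$$

*Proof.* Let $\zeta$ be the smaller of $k^{-1}\sum_{k/2<i\le k}D_i$ and the corresponding quantity for $D'$. Let $\lambda(k)$ be the least $y\in[1,k]$ with $\zeta\ge c_1\delta^2\min(L_j,k/y)$, or $k$ if there is none. Only the moment bound needs proof.

Given $y\in[1,k]$, let $L$ be the largest power of two not exceeding $\min(L_j/2,k/y)$. Then $L\ge\frac12\min(L_j,k/y)$ and $\psi_j(L)>c_0$. The sum
$$\sum_{k/2<i\le k}\min\{2D_i/(\delta L)^2,1\}$$
thus has mean at least $c_0k/(2L)$. By Chernoff's bound it is at least $c_0k/(4L)$, except with probability $e^{-c_0y/16}$. When this holds for both $D$ and $D'$, we get $\zeta\ge c_0\delta^2L/8$, and so $\lambda(k)\le y$. Hence $\mathbb P(\lambda(k)>y)\le2e^{-c_0y/16}$, which gives the moment bound. ∎

### 5.3 Growth of the Allocation

Each intermediate round has only about $1/r$ of the budget. The following lemma shows that this costs just a constant factor per round, because earlier samples are kept.

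**Lemma 11.** *Let $r\ge2$ and $V=\sum_jv_j$. Then $\mathbb E[U\mid\tau]\le2V$. If some $u_j^1>0$, the $i$-th smallest of $\beta_1,\dots,\beta_{r-2}$ is at least $iN/(16rU)$.*

*Proof.* By the maximal inequality for averages of nonnegative i.i.d. variables, the running average of $D$ at node $j$ ever exceeds $y$ with probability at most $v_j/y$. The sequences $D$ and $D'$ are independent, so $\mathbb P(u_j>y)\le(v_j/y)^2$. Integration gives $\mathbb Eu_j\le2v_j$.

For the second claim, consider the rounds with $\beta_t\le\beta$. At node $j$, their intervals $(k_j^t,k_j^{t+1}]$ are disjoint subsets of $(0,\beta u_j]$. In each such round these intervals have total length $N/(16r)$ over all nodes. So there are at most $16r\beta U/N$ such rounds. ∎

*Proof of Theorem 8.* The replacement of $r$ in Step 1 is harmless, since $M^{1/r}\le\log M$ for $r=\lceil\log M/\log\log M\rceil$. Averaging over $\tau$ gives $\mathbb EV\le M(\|\sigma\|_\mu^2+\omega^2)$. So, except with probability $0.02$,
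$$V\le50M(\|\sigma\|_\mu^2+\omega^2).\tag{9}$$
Fix $\tau$. If $V=0$, the draws at each node are constant and $|y_j-f_j|\le\omega$. Otherwise put
$$\Gamma=K(M^{1/r}+\log M),\qquad\delta^2=\Gamma V/N,$$
where $K$ is a large absolute constant. We show that $\max_j|y_j-f_j|\le\delta+\omega$ except with conditional probability $0.06$. Lemma 3, (9) and (1) then give (6). For $r=1$ the claim follows from Chebyshev's inequality, because $\sum_j\operatorname{Var}y_j\le2MV/N$.

Let $r\ge2$, and set
$$\pi_j=\tfrac12(v_j/V+1/M),\qquad\Lambda_j=\log(50/\pi_j),\qquad Z_j=(r+\Lambda_j)/c_2 .$$
Then $\sum_je^{-\Lambda_j}=0.02$ and $1\le\Lambda_j\le Z_j\le C\log M$. By Lemma 9 there is an absolute constant $A$ such that Step 3 fails with probability at most $0.02$, provided that
$$m_j\ge A\Lambda_jL_j\quad\text{for all }j.\tag{10}$$
If $L_j=1$, this follows from $m_j\ge N/(8M)$ and (1). It remains to prove (10) at the other nodes, outside an event of probability $0.04$.

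*The exceptional event.* By Lemma 11, $U\le100V$ except with probability $0.02$. In that case
$$m_j\ge\Gamma u_j/(800\delta^2).\tag{11}$$
At a node with $L_j\ge2$, let $\kappa_t$ be the number of probes after round $t$, and let $\lambda_t=\lambda(\kappa_t)$. Call $t$ *fresh* if $t=1$ or $\kappa_t>\kappa_{t-1}$. In a fresh round, $\kappa_t$ is determined by the past and $\lambda_t$ depends only on new probes. Successive conditioning in Lemma 10 gives $\mathbb E\exp(c_2\sum_{\text{fresh}}\lambda_t)\le e^r$. So, except with probability $0.02$, all these nodes satisfy
$$\sum_{t\text{ fresh}}\lambda_t\le Z_j .$$
A round that is not fresh repeats the previous $\lambda_t$. Thus $\lambda_t\le Z_j<N/(32M)\le\kappa_t$ for all $t$, if $C_0$ is large. Lemma 10 now gives
$$u_j^t\ge c_1\delta^2\min\{L_j,\;k_j^t/(2\lambda_t)\}\qquad(1\le t\le r-1).\tag{12}$$
The rest of the argument is deterministic.

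*Case 1: $u_j\ge c_1\delta^2L_j$.* By (11), $m_j\ge c\Gamma L_j$. Since $\Gamma\ge K\log M$, this gives (10) for large $K$.

*Case 2: $u_j<c_1\delta^2L_j$.* Since $u_j^t\le u_j$, the minimum in (12) is always its second term. Hence
$$k_j^{t+1}\ge\frac{g_t}{\lambda_t}\,k_j^t,\qquad\text{where } g_t=\tfrac12c_1\delta^2\beta_t .$$
By Lemma 11, the $i$-th smallest $g_t$ is at least $c_3\Gamma i/r$, with $c_3$ absolute. As $(r-2)!/r^{r-2}\ge r!/r^r\ge e^{-r}$,
$$\prod_{t=1}^{r-2}g_t\ge e^{-r}(c_3\Gamma)^{r-2}.\tag{13}$$

We next bound $\prod_t\lambda_t$. From $\lambda\le(4/c_2)e^{c_2\lambda/4}$, the fresh rounds contribute at most $(4/c_2)^re^{c_2Z_j/4}$. If round $t+1$ is not fresh, then $k_j^{t+1}<2k_j^t$, and so $g_t<2Z_j$. This happens at most $2rZ_j/(c_3\Gamma)$ times. These rounds therefore contribute at most
$$\exp\Big(\frac{2rZ_j\log Z_j}{c_3\Gamma}\Big)\le e^{c_2Z_j/4}$$
for large $K$, because Step 1 ensures $r\log Z_j\le C\log M$. Altogether,
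$$\prod_{t=1}^{r-1}\lambda_t\le C^re^{\Lambda_j/2}.\tag{14}$$

Combining (11)–(14) with $k_j^1=N/(16M)$, we obtain
$$m_j\ge c\,\Gamma\,\frac{k_j^{r-1}}{\lambda_{r-1}}\ge c^r\,\Gamma^{r-1}\frac NM\,e^{-\Lambda_j/2}.$$
By (7) and $v_j\le2\pi_jV$, we also have $L_j\le CNe^{-\Lambda_j}/\Gamma$. Since $\Gamma^r\ge K^rM$,
$$\frac{m_j}{L_j}\ge\frac{(c\Gamma)^r}M\,e^{\Lambda_j/2}\ge(cK)^r\,\frac{\Lambda_j}2\ge A\Lambda_j$$
for large $K$. This proves (10). ∎

*Proof of Theorem 1.* The lower bounds are Theorem 4 and Proposition 7. For the upper bound, Markov's polynomial inequality gives $\omega_f(h)\le n^3h$ on the class considered. Apply Theorem 8 with $h$ small. ∎

*Proof of Corollary 2.* (a) If $r\ge\log n/\log\log n$, then $n^{1/r}\le\log n$ and Theorem 1 applies. For the second claim, $e_r$ is nonincreasing in $r$, so we may take $\gamma<1/2$ and $r=\lfloor(1-\gamma)\log n/\log\log n\rfloor$. Then $n^{1/r}=(\log n)^{1/(1-\gamma)+o(1)}$. Hence (1) holds for large $n$, and $\Delta/\log n\to\infty$.

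(b) Take $n=\lceil N^{1/(2s+1+1/r)}\rceil$, so that (1) holds for large $N$. The class is totally bounded modulo constants, and hence equicontinuous. One value of $h$ therefore makes $\omega_f(h)\le n^{-s}$ throughout the class, and Theorem 8 gives the upper bound. For the lower bound, apply Theorem 4 with $\eta=\min\{(n+1)^{-s},c\sqrt{n\Delta/N}\}$. The resulting polynomial belongs to the class. ∎

## 6 Repeated Sampling and Symmetric Noise

The power loss in Theorem 4 needs both the ban on repetition and the skewness of the noise. Part (a) below is essentially the guarantee of [1], put in the uniform norm.

**Proposition 12.** *Let $n\ge3$ and $N\ge C_0n\log n$, let $f$ be continuous, and let the noise be admissible. Two rounds suffice to obtain (6) without the term $n^{1/r}$, with probability at least $0.9$, if either*

(a) *independent repeated evaluations are allowed, or*

(b) *each $\epsilon_x$ is symmetric about $0$.*

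*Proof.* (a) Run Algorithm 1 with $r=2$ and $h=0$, and take $\Gamma=K\log M$ in the proof of Theorem 8. Now $\mathbb ED^2\le Cv_j^2$. The lower-tail Bernstein inequality for nonnegative variables gives $u_j\ge v_j/2$ at all nodes, except with probability $2Me^{-cN/M}\le0.02$. By (7), only Case 1 occurs.

(b) Keep the nodes and draws of Section 5. In round one, take $\lfloor N/(2M)\rfloor$ draws at each node. Let $I_j$ be their interquartile interval and $s_j$ its length. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical distribution functions are within $1/32$ of the true ones, except with probability $0.02$. This has three consequences:

- A draw lies in $I_j$ with probability at least $7/16$.
- A draw lies at or beyond either given end of $I_j$ with probability at least $7/32$, so $s_j^2\le Cv_j$.
- A draw lies strictly beyond either given end with probability less than $1/2$. By symmetry of the noise, $I_j$ therefore meets $[f_j-\omega,f_j+\omega]$.

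In round two, take $m_j=\lfloor\frac N4(s_j^2/\sum_is_i^2+1/M)\rfloor$ draws at node $j$. Add to each an independent uniform variable on $[-4s_j,4s_j]$. Let $y_j$ be the point of $I_j$ nearest to the median of the results, and return (2).

If $s_j\le\omega$, then $|y_j-f_j|\le2\omega$. Otherwise the noise of a draw has modulus at most $3s_j$ with probability at least $7/16$. Its sum with the uniform variable is then symmetric, with density at least $c/s_j$ on $[-s_j,s_j]$. Hoeffding's inequality and $m_j\ge cC_0\log M$ give, at all nodes and except with probability $0.02$,
$$|y_j-f_j|\le2\omega+Cs_j\sqrt{\log M/m_j}\le2\omega+C\sqrt{V\log M/N}.$$
Lemma 3 and (9) finish the proof. ∎

## 7 Discussions

For independent admissible noise, repeated sampling does not improve the order of the best attainable error. What it saves is adaptivity: two rounds in place of about $\log n/\log\log n$.

The hard noise level in Theorem 4 depends on the algorithm, and varies on a scale finer than the spacing of its samples. The theorem therefore does not apply when a modulus of continuity for $\sigma$ is known in advance.

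Some questions remain. When $r$ grows but stays below the threshold, our bounds on $e_r$ can differ by a factor of order $(\log n)^{1/4}$. We have not treated budgets smaller than (1), selection of the degree from the data, or the part of the question in [1] that concerns dependent noise. The constants in StagedCheb were chosen for ease of proof, and we have not tested it numerically.
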